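# Ex-Ante Multi-Objective Submodular Maximization with Differential Privacy: Error Subpolynomial in the Number of Decomposable Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to select $k$ of $n$ elements under $\varepsilon$-differential privacy (DP) so that each of $d$ monotone submodular objectives has a large expected value. The objectives are decomposable: each is a sum of $[0,1]$-valued utilities over the records, and one record may contribute to all of them. The benchmark is the best max-min lottery over feasible sets, which stays meaningful when $d>k$. For every $d$, every $\varepsilon\le1$ and every constant $\alpha>0$, we give a polynomial-time $\varepsilon$-DP algorithm with ratio $1-1/e-\alpha$ and additive error $k^2(nd)^{o(1)}/\varepsilon$. Under a matroid constraint of rank $k$, we obtain the same ratio with error $k^4(nd)^{o(1)}/\varepsilon$. Neither bound depends on the size of the dataset or of the data universe. Both algorithms rest on a new mechanism that privately draws one action from a near-optimal strategy of a nonnegative decomposable zero-sum game. In contrast, publishing a fair lottery under $\varepsilon$-DP requires error $\Omega(d/\varepsilon)$ at any constant ratio, even when $k=1$ and $n=d$.

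## 1 Introduction

Coverage, facility location and many other selection problems ask for a small set that maximizes a monotone submodular function. For one objective, the ratio $1-1/e$ is achievable under a cardinality constraint [2] or a matroid constraint [3], and improving it is NP-hard [4].

When the selected facilities must serve $d$ communities, there are $d$ objectives $f_1,\dots,f_d$. *Multi-objective submodular maximization* (MOSM) seeks to maximize the smallest of them. Once $d$ may exceed the budget $k$, no positive ratio is achievable in polynomial time unless $P=NP$ [5]. The optimum may also be worthless. If $d>k$ communities each need their own facility, then every feasible set leaves some community with nothing.

The standard remedy is a *lottery*: choose the set at random and maximize $\min_i\mathbb E f_i(S)$ [6,7,8]. We call this the *ex-ante* problem and write $\mathrm{LOT}$ for its optimum. Without privacy, the ratio $1-1/e-\alpha$ is then achievable for every $d$.

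The objectives are often computed from personal data, which calls for differential privacy (DP) [9]. Hou et al. [1] introduced MOSM with DP and proposed two algorithms. The first needs $d\le k$ and has ratio about $1/d$. The second exceeds the budget by a logarithmic factor. The stated errors of both grow linearly with $d$, and matroid constraints were left open. A private algorithm is randomized in any case, so it is natural to ask whether it can compete with the best lottery, within the budget, without an error polynomial in $d$.

The difficulty is that a lottery may serve an objective only through rare outcomes. In the example above, each community gets all of its value from an event of probability $k/d$. A private distribution that is close to the optimal lottery in total variation can therefore still give a community nothing. In the language of linear programming, the problem has large *width*. To our knowledge, earlier private methods give an error polynomial in at least one of $d$, $n$, the number of records, and the logarithm of the universe size (see Section 2).

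We show that for decomposable objectives all of these polynomial factors can be avoided. For $z\ge10$, let
$$\Lambda(z)=\exp\big(C(\ln z)^{2/3}(\ln\ln z)^{1/3}\big)=z^{o(1)},$$
where $C$ is an absolute constant that may differ between statements. Our contributions, for $\varepsilon\in(0,1]$ and $\alpha\in(0,1/10]$, are as follows.

- **A private draw from a max-min strategy (Theorem 1).** Consider a $d\times N$ payoff matrix that is a sum of one $[0,1]$-valued matrix per record. DP-Draw is $\varepsilon$-DP, runs in polynomial time and returns one column. Each row receives, in expectation, at least $1-6\alpha$ times the value of the game minus $\Lambda(dN/\alpha)/(\alpha^{15}\varepsilon)$.

- **Cardinality constraints (Theorem 2).** For any number of decomposable monotone submodular objectives, DP-LotteryGreedy is $\varepsilon$-DP, runs in polynomial time and returns a set $S$ of at most $k$ elements with
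$$\min_{i\in[d]}\mathbb E f_i(S)\ \ge\ \Big(1-\frac1e-\alpha\Big)\mathrm{LOT}-\frac{k^2\,\Lambda(nd/\alpha)}{\alpha^{15}\varepsilon}.$$

- **Matroid constraints (Theorem 3).** For the same objectives and any matroid of rank $k$, DP-LotterySwap achieves the same ratio with error $k^4\Lambda(nd/\alpha)/(\alpha^{19}\varepsilon)$.

- **Publishing the lottery is expensive (Theorem 4).** An $\varepsilon$-DP algorithm that outputs the description of a lottery with a constant ratio needs error $\Omega(d/\varepsilon)$, even for $k=1$ and $n=d$. Our bounds therefore cannot be obtained by privately computing a fair lottery and then sampling from it.

These guarantees hold for each objective in expectation over the algorithm's randomness. They do not bound $\min_i f_i(S)$ for the realized set. The ratio is optimal for polynomial time up to $\alpha$, but we do not show that the factor $\Lambda$ or the exponents of $k$ are necessary.

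## 2 Related Work

**Multi-Objective Submodular Maximization:** Krause et al. [5] proved inapproximability and gave a bicriteria algorithm. A single set with ratio close to $1-1/e$ can be found when $d$ is constant [10] or sufficiently small relative to $k$ [11,12]. Non-private lotteries for arbitrary $d$ were studied in [6,7,8].

**Differentially Private Submodular Optimization:** For one decomposable objective, Gupta et al. [13] gave an $(\varepsilon,\delta)$-DP greedy algorithm and an $\Omega(k\log(n/k)/\varepsilon)$ lower bound on the error under $\varepsilon$-DP. Later work treated general sensitivity and matroids [14,15]. Ghazi et al. [16] obtained ratio $1-1/e-\alpha$ and error $O(k\log n/(\alpha\varepsilon))$ under $\varepsilon$-DP and a cardinality constraint.

The multi-objective guarantees of [1] concern the realized set and allow non-decomposable functions, so they and ours are formally incomparable. We quote them as stated and do not use them. (The proof of Lemma 1 in [1] analyzes each greedy iteration with the whole privacy budget, which affects the dependence on $k$.)

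**Private Linear Programs and Games:** The exponential mechanism [17], applied to discretized lotteries with support $d$, has error linear in $d$ up to logarithms. Private multiplicative weights and mirror descent [18,19] solve games on $m$ records with error polynomial in $m$.

Relative-error synthetic data [20] avoids this dependence under $(\varepsilon,\delta)$-DP. Its error grows as $\sqrt{\log|X|}$ for a data universe $X$, and $\log|X|\ge d$ as soon as a person may belong to any subset of the communities. Ene et al. [21] study positive linear programs in a different model, where whole constraints are private and some are dropped.

**Origins of the Techniques:** That a single private output can be cheaper than a private model is known from private prediction [22] and private sampling [23]. Our first phase uses sample-and-aggregate [24] and the stability of strongly concave regularization [25]. Our second phase is modeled on the distributed algorithm of Kuhn and Wattenhofer [26], which trades $O(t^2)$ rounds for a ratio with exponent $O(1/t)$. The new idea is to use such an algorithm for its coordinatewise stability, on a residual problem so small that its poor ratio does no harm.

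The greedy step in Section 4.2 is the LP greedy step of Spaeh and Miyauchi [12]. The process in Section 4.3 is a discrete-time form of the Poisson swap process of Ganz Rozenman et al. [27].

## 3 Preliminaries

**Ex-Ante MOSM:** Let $V$ be a ground set of $n$ elements and let $D\in X^m$ be a dataset of $m$ records. The objectives are *decomposable*:
$$f_i(S)=\sum_{u\in D}f_{i,u}(S),\qquad i\in[d].$$
Each $f_{i,u}:2^V\to[0,1]$ is monotone and submodular, vanishes on $\emptyset$, depends only on $i$ and the record $u$, and is given by a value oracle. We write $f(v\mid S)=f(S\cup\{v\})-f(S)$.

The feasible family $\mathcal I$ is public. It consists of the sets of size at most $k\le n$, or of the independent sets of a rank-$k$ matroid given by an oracle. A *lottery* is a distribution $P$ on $\mathcal I$, and
$$\mathrm{LOT}=\max_P\min_{i\in[d]}\mathbb E_{S\sim P}f_i(S)\ \ge\ \max_{S\in\mathcal I}\min_{i\in[d]}f_i(S).$$

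**Differential Privacy:** Datasets $D\sim D'$ are neighbors if they differ in one position. An algorithm $\mathcal M$ is $\varepsilon$-DP if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]$ for all neighbors and all events $E$. Privacy parameters add under adaptive composition. For datasets that differ in $\ell$ positions, the factor is $e^{\varepsilon\ell}$ [9]. As usual, we assume exact real arithmetic.

**Log-Sensitivity:** For a positive quantity $q(D)$, define
$$\lambda(q)=\sup_{D\sim D'}|\ln q(D)-\ln q(D')|.$$
For a vector or matrix, take the maximum over its entries. The following rules are immediate.

- The log-sensitivity of a sum, minimum or maximum is at most the largest log-sensitivity of its terms.
- Log-sensitivity is subadditive under products and quotients, and $\lambda(q^s)=|s|\lambda(q)$.
- Sampling from a probability vector $p$ with $\lambda(p)\le\varepsilon$ is $\varepsilon$-DP.

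**Decomposable Games:** A *decomposable game* assigns a matrix $A(u)\in[0,1]^{d\times N}$ to each record, and $A(D)=\sum_{u\in D}A(u)$. The columns are pairs $(b,v)\in[r]\times[n]$, so they form $r$ *blocks* and $N=rn$. For $x\in\mathbb R^N$, let $x_b$ be its restriction to block $b$, and put $\|x\|_*=r\max_b\|x_b\|_1$.

A distribution on the columns is *balanced* if each block has mass $1/r$. Let $\mathcal P$ be the set of balanced distributions, and define
$$\mathrm{val}(M)=\max_{x\in\mathcal P}\min_i(Mx)_i.$$
For $r=1$ this is the usual value of a zero-sum game. Only Section 4.3 needs $r>1$. Adding a scalar to a vector or matrix means adding it to every entry.

| Symbol | Description |
|---|---|
| $n,\ k,\ d,\ m$ | Ground set size, budget or rank, number of objectives, number of records |
| $\mathrm{LOT}$ | Value of the best lottery |
| $N,\ r,\ \mathcal P$ | Number of columns, number of blocks, balanced distributions |
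| $\varepsilon,\ \alpha,\ \xi$ | Privacy parameter, multiplicative slack, additive error of one draw |
| $\lambda(\cdot)$ | Log-sensitivity |

*Table 1. Frequently used symbols.*

## 4 Algorithms

We first present the mechanism for games and then apply it to the two types of constraints.

### 4.1 The DP-Draw Algorithm

**Algorithm Description:** DP-Draw computes a distribution with log-sensitivity at most $\varepsilon$ and releases one sample from it. Nothing else is released.

The first phase splits the records into batches, solves a regularized game on each batch, and takes the coordinatewise geometric mean $g$ of the solutions. Every coordinate of $g$ is stable, and $g$ misses only a small mass $\gamma$ of a near-optimal strategy. That mass may, however, carry all the value of some rows.

The second phase repairs those rows. Each of its rounds multiplies the log-sensitivity, so it must finish in few rounds. It can do so because it may spend mass $\alpha$ on a deficit that mass $\gamma\ll\alpha$ would cover.

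The parameters are
$$Q=\frac{dN}{\alpha},\qquad L=\ln Q,\qquad t=\big\lceil (L/\ln L)^{1/3}\big\rceil,\qquad K=Q^{1/t},\qquad R=2t^2,$$
$$\gamma=\frac{\alpha^2}{2RK^2},\qquad \sigma=\frac{\alpha^3\gamma^2}{81\,rL^3},\qquad B=\Big\lceil\frac{4(4t)^RL^2}{\alpha\varepsilon}\Big\rceil,\qquad \xi=\frac{10B}{\sigma^2}\ln\frac{2dN}{\sigma}.$$
Since $\alpha\le1/10$, we have $L>2$, $t\ge2$, $\sigma<1$ and $\xi\ge B$. Let $H(x)=-\sum_jx_j\ln x_j$. For a positive matrix $M$, define the concave function
$$\Phi_M(x)=\min_i\ln(Mx)_i+\frac{\alpha}{L}H(x),\qquad x\in\mathcal P.$$

---

**Algorithm 1: DP-Draw**

*Input:* a decomposable game, a dataset $D$, $\alpha\in(0,1/10]$, $\varepsilon\in(0,1]$. *Output:* one column.

1. Assign each position of $D$ independently and uniformly to one of the batches $D_1,\dots,D_B$.
2. For each $h\in[B]$, let $M^h=B\cdot A(D_h)+\xi$. Compute, deterministically from $M^h$, a point $\hat x^h\in\mathcal P$ that maximizes $\Phi_{M^h}$ up to an additive $\sigma$. Set $x^h=(1-\alpha)\hat x^h+\alpha/N$.
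3. Set $g_j=\big(\prod_h x^h_j\big)^{1/B}$ for each column $j$.
4. Let $M=A(D)+\xi$ and $a_{ij}=\min\{M_{ij}/\mathrm{val}(M),\ N/\alpha\}$.
5. Set $x\gets g$ and $y_i\gets Q^{-\theta_i}$, where $\theta_i$ is $\big((ag)_i-1+4\alpha\big)/\alpha$ clipped to $[0,1]$.
6. Repeat $R$ times:
   - $c\gets a^{\top}y$;
   - $q_{b,v}\gets c_{b,v}^{\,t-1}\big/\sum_{v'}c_{b,v'}^{\,t-1}$ for every column $(b,v)$, and $z\gets\frac{\alpha}{rR}\,q$;
   - $x\gets x+z$, and $y_i\gets y_i/(1+(az)_i)$ for every row $i$.
7. Set $p_{b,v}=x_{b,v}/(r\|x_b\|_1)$ and return a column drawn from $p$.

---

**Theoretical Analysis:** We prove privacy first and then analyze the two phases.

**Lemma 1.** *For every fixed assignment in Step 1, $\lambda(p)\le\varepsilon$. Hence DP-Draw is $\varepsilon$-DP.*

*Proof.* Changing one record changes only one batch. Every $x^h_j$ lies in $[\alpha/N,1]\subseteq[e^{-L},1]$, so $\lambda(g)\le L/B$.

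Each entry of $M$ is at least $\xi$ and changes by at most 1. Thus $M$ and $\mathrm{val}(M)$ have log-sensitivity at most $1/\xi$, and $\lambda(a)\le2/\xi\le L/B$. It follows that $\lambda(ag)\le2L/B$.

The map $s\mapsto\min\{e^s,1\}$ is 1-Lipschitz, and $\theta_i$ is a $(1/\alpha)$-Lipschitz function of $\min\{(ag)_i,1\}$. The initial weights therefore satisfy
$$\lambda(y)\le\lambda_0:=\frac{2L^2}{\alpha B}.$$
Also $\lambda(a)\le\lambda_0$ and $\lambda(g)\le\lambda_0$.

Suppose that $\lambda(y)\le\mu$ at the start of a round, where $\mu\ge\lambda_0$. Then
$$\lambda(c)\le2\mu,\qquad\lambda(z)\le4(t-1)\mu,\qquad\lambda(1+az)\le(4t-3)\mu.$$
So the new weights have log-sensitivity at most $4t\mu$. By induction, every $z$, and hence the final $x$, has log-sensitivity at most $(4t)^R\lambda_0$. Normalizing gives $\lambda(p)\le2(4t)^R\lambda_0\le\varepsilon$.

The assignment is independent of the data, so averaging over it preserves $\varepsilon$-DP. ∎

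For the analysis only, let $x^\circ$ be the exact maximizer of $\Phi_M$ on $\mathcal P$, and define
$$x^*=(1-\alpha)x^\circ+\alpha/N,\qquad w_j=\max\{x^*_j-g_j,\,0\}.$$
The vector $w$ is the mass that the first phase misses.

**Lemma 2.** *Every row satisfies $(ax^*)_i\ge1-2\alpha$. Moreover, $\|w\|_*\le\gamma$ with probability at least $1-\alpha$.*

*Proof.* Since $0\le H\le L$, we have $(Mx^\circ)_i\ge e^{-\alpha}\mathrm{val}(M)$, and so $(Mx^*)_i\ge(1-2\alpha)\mathrm{val}(M)$. This proves the first claim for a row in which Step 4 truncates no entry. If some $a_{ij}=N/\alpha$, then $(ax^*)_i\ge1$ because $x^*_j\ge\alpha/N$.

*Most batches approximate $M$.* Call batch $h$ *good* if $|\ln M^h_{ij}-\ln M_{ij}|\le\sigma$ for all $i,j$. The entry $M^h_{ij}$ equals $\xi$ plus a sum of independent variables in $[0,B]$. Its mean is $M_{ij}$ and its variance is at most $BM_{ij}$. Bernstein's inequality gives
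$$\Pr\Big[|M^h_{ij}-M_{ij}|>\frac{\sigma M_{ij}}2\Big]\le2\exp\Big(-\frac{\sigma^2M_{ij}^2/4}{2BM_{ij}+B\sigma M_{ij}/3}\Big)\le2\exp\Big(-\frac{\sigma^2\xi}{10B}\Big)=\frac{\sigma}{dN}.$$
So each batch is good with probability at least $1-\sigma$.

*Good batches give nearby solutions.* On $\mathcal P$ we have $H(x)=\ln r+\frac1r\sum_bH(rx_b)$. By Pinsker's inequality, entropy is 1-strongly concave on the simplex with respect to $\|\cdot\|_1$. Hence $\Phi_M$ is $\frac{\alpha}{rL}$-strongly concave with respect to $\|\cdot\|_*$, and
$$\Phi_M(x^\circ)-\Phi_M(x)\ge\frac{\alpha}{2rL}\|x-x^\circ\|_*^2\qquad\text{for all }x\in\mathcal P.$$
For a good batch, $|\Phi_{M^h}-\Phi_M|\le\sigma$ on $\mathcal P$, so $\Phi_M(\hat x^h)\ge\Phi_M(x^\circ)-3\sigma$. Therefore $\|x^h-x^*\|_*\le\sqrt{6r\sigma L/\alpha}$. For any other batch, this distance is at most 2.

*The geometric mean loses little.* Write $\ln_+s=\max\{\ln s,0\}$. We have $1-s\le\ln(1/s)$ for all $s>0$. By convexity, $\ln(1/s)\le2L(1-s)$ for $s\in[e^{-L},1]$. Since $x^h_j/x^*_j\ge e^{-L}$,
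$$w_j\le x^*_j\ln_+\frac{x^*_j}{g_j}\le\frac1B\sum_hx^*_j\ln_+\frac{x^*_j}{x^h_j}\le\frac{2L}{B}\sum_h|x^*_j-x^h_j|.$$
Taking norms and expectations,
$$\mathbb E\|w\|_*\le2L\big(\sqrt{6r\sigma L/\alpha}+2\sigma\big)\le9L\sqrt{r\sigma L/\alpha}=\alpha\gamma.$$
Markov's inequality completes the proof. ∎

The second phase does not know $w$. The next lemma uses only its existence.

**Lemma 3.** *If $\|w\|_*\le\gamma$, then the final vector $x$ satisfies $(ax)_i\ge1-4\alpha$ for every row $i$.*

*Proof.* Suppose that some row $i_0$ ends with $(ax)_{i_0}<1-4\alpha$. Then $(ag)_{i_0}<1-4\alpha$, so its initial weight is 1. Each round multiplies that weight by at least $e^{-(az)_{i_0}}$, and the numbers $(az)_{i_0}$ sum to less than 1. Hence $Y:=\sum_iy_i\ge1/e$ at all times.

For the current weights $y$, let $c=a^\top y$ and define the potential
$$\Psi=\frac1r\sum_b\|c_b\|_t.$$

*The potential stays above 1.* A row with $(ag)_i\ge1-3\alpha$ has weight at most $1/Q$. Together these rows weigh at most $d/Q\le1/10\le Y/2$. By Lemma 2, every other row satisfies
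$$(aw)_i\ge(ax^*)_i-(ag)_i\ge\alpha.$$
Therefore
$$\frac{\alpha Y}{2}\le y^\top aw=c^\top w\le\sum_b\|w_b\|_1\|c_b\|_\infty\le\gamma\Psi.\tag{1}$$
In particular, $\Psi\ge\alpha/(2e\gamma)>1$ at all times, including after the last round.

*The potential falls quickly.* Consider one round, and let $y',c',\Psi'$ be the values after it. Put $\eta_b=q_b^\top c'_b$. Then
$$\frac{\alpha}{rR}\sum_b\eta_b=z^\top c'=\sum_iy_i\frac{(az)_i}{1+(az)_i}\le Y.$$
Together with (1), this gives
$$\frac1r\sum_b\eta_b\le\frac{2R\gamma}{\alpha^2}\Psi=\frac{\Psi}{K^2}.\tag{2}$$

We have $c'\le c$ entrywise and $n^{1/t}\le K$. By Hölder's inequality within a block,
$$\|c'_b\|_t^t\le\sum_vc_{b,v}^{\,t-1}c'_{b,v}=\eta_b\sum_vc_{b,v}^{\,t-1}\le K\eta_b\|c_b\|_t^{t-1}.$$
Take $t$-th roots, average over the blocks, and apply Hölder's inequality again. Using (2),
$$\Psi'\le\Big(\frac Kr\sum_b\eta_b\Big)^{1/t}\Psi^{1-1/t}\le K^{-1/t}\Psi=Q^{-1/t^2}\Psi.$$

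Initially every $c_j\le dN/\alpha=Q$, so $\Psi\le n^{1/t}Q\le Q^2$. After $R=2t^2$ rounds we get $\Psi\le1$, a contradiction. ∎

**Theorem 1.** *Let $\alpha\in(0,1/10]$ and $\varepsilon\in(0,1]$. For every decomposable game with $d$ rows, $N$ columns and $r$ blocks, DP-Draw is $\varepsilon$-DP. Its output $j$ has a balanced distribution, and every row $i$ satisfies*
$$\mathbb E\,A(D)_{ij}\ge(1-6\alpha)\,\mathrm{val}(A(D))-\xi,\qquad\text{where}\quad\xi\le\frac{r^2\,\Lambda(dN/\alpha)}{\alpha^{15}\varepsilon}.$$

*Proof.* Privacy is Lemma 1, and Step 7 makes $p$ balanced.

By the AM–GM inequality, $\|g_b\|_1\le1/r$. The second phase adds mass $\alpha/r$ to each block, so $p\ge x/(1+\alpha)$ entrywise. By Lemmas 2 and 3, with probability at least $1-\alpha$ every row satisfies
$$(Mp)_i\ge\mathrm{val}(M)\,(ap)_i\ge\frac{1-4\alpha}{1+\alpha}\mathrm{val}(M)\ge(1-5\alpha)\mathrm{val}(M).$$
In the remaining case $(Mp)_i\ge0$. Hence $\mathbb E M_{ij}\ge(1-6\alpha)\mathrm{val}(M)$. The utility bound follows because $A(D)=M-\xi$ and $\mathrm{val}(M)\ge\mathrm{val}(A(D))$.

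Finally, $\ln(2dN/\sigma)=O(L)$, so substituting the parameters gives
$$\xi=O\Big(\frac{r^2\,t^8L^9\,(4t)^{2t^2}e^{8L/t}}{\alpha^{15}\varepsilon}\Big).$$
By the choice of $t$, both $t^2\ln(4t)$ and $L/t$ are $O(L^{2/3}\ln^{1/3}L)$. ∎

DP-Draw solves one linear program, solves $B$ explicit concave programs to accuracy $\sigma$, and performs $O(R)$ matrix-vector products. Both $\varepsilon B$ and $1/\sigma$ are bounded by a polynomial in $Q$. The running time is therefore polynomial in $m,d,N,1/\alpha$ and $1/\varepsilon$.

### 4.2 The DP-LotteryGreedy Algorithm

**Algorithm Description:** Each iteration treats the choice of the next element as a game between the elements and the objectives. The payoff to an objective is its marginal gain plus a $1/k$ share of its current value.

---

**Algorithm 2: DP-LotteryGreedy**

1. Set $S_0=\emptyset$.
2. For $s=1,\dots,k$:
   - Form the game with one block and $A(u)_{iv}=\frac1kf_{i,u}(S_{s-1})+f_{i,u}(v\mid S_{s-1})$ for $v\in V$.
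   - Draw $v_s$ by DP-Draw with parameters $\alpha/6$ and $\varepsilon/k$.
   - Set $S_s=S_{s-1}\cup\{v_s\}$.
3. Return $S_k$.

---

**Theoretical Analysis:**

**Theorem 2.** *Let $f_1,\dots,f_d$ be decomposable monotone submodular objectives, $\alpha\in(0,1/10]$ and $\varepsilon\in(0,1]$. DP-LotteryGreedy is $\varepsilon$-DP and returns a set $S$ with $|S|\le k$ and*
$$\min_i\mathbb Ef_i(S)\ge\Big(1-\frac1e-\alpha\Big)\mathrm{LOT}-\frac{k^2\,\Lambda(nd/\alpha)}{\alpha^{15}\varepsilon}.$$

*Proof.* We have $0\le A(u)_{iv}\le f_{i,u}(S_{s-1}\cup\{v\})\le1$. So, given the earlier outputs, each game is decomposable. Privacy follows from Theorem 1 and composition.

Fix $S_{s-1}$. Draw a set $O$ from an optimal lottery, pad it to exactly $k$ elements, and choose $v$ uniformly from $O$. By submodularity and monotonicity, the expected payoff of row $i$ is
$$\frac1k\,\mathbb E\Big[f_i(S_{s-1})+\sum_{v\in O}f_i(v\mid S_{s-1})\Big]\ge\frac{\mathbb Ef_i(O)}k\ge\frac{\mathrm{LOT}}k.$$
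Thus the game has value at least $\mathrm{LOT}/k$. Since $f_i(S_s)=(1-1/k)f_i(S_{s-1})+A(D)_{iv_s}$, Theorem 1 gives
$$\mathbb Ef_i(S_s)\ge\Big(1-\frac1k\Big)\mathbb Ef_i(S_{s-1})+\frac{(1-\alpha)\mathrm{LOT}}k-\xi,$$
where $\xi\le k\Lambda(nd/\alpha)/(\alpha^{15}\varepsilon)$. Unrolling the recursion yields
$$\mathbb Ef_i(S_k)\ge\big(1-(1-1/k)^k\big)(1-\alpha)\mathrm{LOT}-k\xi,$$
which implies the claim. ∎

The algorithm makes $O(kmnd)$ oracle calls and $k$ calls to DP-Draw, so it runs in polynomial time.

The constant $1-1/e$ cannot be improved in polynomial time unless $NP\subseteq BPP$. Indeed, maximum coverage is a special case with $d=1$ [4], and duplicating the records polynomially many times makes the additive error negligible.

### 4.3 The DP-LotterySwap Algorithm

**Algorithm Description:** Under a matroid constraint, we maintain an ordered base $S=(e_1,\dots,e_k)$ and repeatedly replace one of its elements. Each position is one block of the game, so the replaced position is exactly uniform.

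Let $\beta=\alpha/3$. If $k<1/\beta$, we raise the rank to $\lceil1/\beta\rceil$ by adding dummy elements that belong to every base and have no value. In the algorithm and its analysis, $k$ and $n$ refer to this padded matroid.

For $U\subseteq[k]$, write $S[U]=\{e_b:b\in U\}$. The notation $U\sim\tau$ means that $U$ contains each position independently with probability $\tau$. For a column $(b,v)\in[k]\times V$, let $\bar v=v$ if replacing $e_b$ by $v$ gives a base, and $\bar v=e_b$ otherwise.

---

**Algorithm 3: DP-LotterySwap**

1. Start from a fixed ordered base $S$. Let $T=\lceil k\ln(1/\beta)\rceil$ and $\tau_s=(1-1/k)^{T-s}$.
2. For $s=1,\dots,T$:
   - Consider the game with $k$ blocks, $N=kn$ columns, and
   $$A(u)_{i,(b,v)}=\tfrac12\,\mathbb E_{U\sim\tau_s}\Big[\tfrac1kf_{i,u}(S[U])+f_{i,u}\big(\bar v\mid S[U\setminus\{b\}]\big)\Big].$$
   - Form $\hat A$ by replacing the expectation with an average over $m^2dN$ independent samples of $U$, shared by all records.
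   - Draw $(b,v)$ by running DP-Draw on $\hat A$ with parameters $\beta/6$ and $\varepsilon/T$.
   - Replace $e_b$ by $\bar v$.
3. Return $S$ without its dummy elements.

---

**Theoretical Analysis:** We use two standard facts.

- For monotone submodular $f$, the function $\tau\mapsto\mathbb E_{U\sim\tau}f(S[U])$ is concave [3].
- Any base $O$ can be ordered as $o_1,\dots,o_k$ so that, for each $b$, replacing $e_b$ by $o_b$ in $S$ gives a base [28].

**Theorem 3.** *Let $f_1,\dots,f_d$ be decomposable monotone submodular objectives, $\alpha\in(0,1/10]$ and $\varepsilon\in(0,1]$. For every matroid of rank $k$ on $n$ elements, DP-LotterySwap is $\varepsilon$-DP and returns an independent set $S$ with*
$$\min_i\mathbb Ef_i(S)\ge\Big(1-\frac1e-\alpha\Big)\mathrm{LOT}-\frac{k^4\,\Lambda(nd/\alpha)}{\alpha^{19}\varepsilon}.$$

*Proof.* The samples of $U$ are independent of the data. Once they and the earlier outputs are fixed, $\hat A$ is a decomposable game. Privacy follows by composition, and $S$ is always a base.

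*The value of each game.* Fix a step $s$ and the current base $S$, and write $A=A(D)$ and $\hat A=\hat A(D)$. Draw $O$ from an optimal lottery, extend it to a base, and order it as above. Choosing the column $(b,o_b)$ with $b$ uniform gives a balanced distribution. For every $U$, submodularity and monotonicity imply
$$f_i(S[U])+\sum_bf_i\big(o_b\mid S[U\setminus\{b\}]\big)\ge f_i(S[U])+\sum_bf_i\big(o_b\mid S[U]\big)\ge f_i(O).$$
Hence $\mathrm{val}(A)\ge\mathrm{LOT}/(2k)$.

Each entry of $\hat A$ is unbiased and has variance at most $1/(dN)$, so $\mathbb E\max_{i,j}|\hat A_{ij}-A_{ij}|\le1$. By Theorem 1, the drawn column satisfies
$$2k\,\mathbb EA_{i,(b,v)}\ge W:=(1-\beta)\mathrm{LOT}-2k(\xi+2),\tag{3}$$
where $\xi$ is the error of one call to DP-Draw.

*Progress in one step.* Fix an objective $i$ and define
$$\varphi(\tau)=\mathbb E_{U\sim\tau}f_i(S[U]),\qquad\psi=\frac1k\sum_b\mathbb E_{U\sim\tau_s}f_i\big(S[U\setminus\{b\}]\big).$$
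Differentiating the multilinear expression for $\varphi$ shows that $\psi=\varphi(\tau_s)-\tau_s\varphi'(\tau_s)/k$. Since $\varphi$ is concave and $\varphi(0)=0$,
$$\psi\ge\varphi(\tau_{s-1})\ge(1-1/k)\,\varphi(\tau_s).\tag{4}$$

Let $S'$ be the base after the swap. The event $b\in U$ is independent of $U\setminus\{b\}$, so
$$\mathbb E_{U\sim\tau_s}f_i(S'[U])=\mathbb E_{U\sim\tau_s}\Big[f_i\big(S[U\setminus\{b\}]\big)+\tau_sf_i\big(\bar v\mid S[U\setminus\{b\}]\big)\Big].$$
Now average over the draw, in which $b$ is uniform, and put $\delta_s=\tau_s/(k-1)\le1$. By (3) and (4), this average is at least
$$\psi+\frac{\tau_s}k\big(W-\varphi(\tau_s)\big)\ge(1-\delta_s)\psi+\delta_s\Big(1-\frac1k\Big)W\ge(1-\delta_s)\varphi(\tau_{s-1})+\delta_s\Big(1-\frac1k\Big)W.$$

*Unrolling.* Let $G_s$ be the expectation of $f_i(S[U])$, where $S$ is the base after step $s$ and $U\sim\tau_s$ is independent of it. We have shown that
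$$G_s\ge(1-\delta_s)G_{s-1}+\delta_s(1-1/k)W.$$
Also $G_0\ge0$ and $\sum_s\delta_s\ge\sum_s\tau_s/k=1-\tau_0\ge1-\beta$. Since $\tau_T=1$ and $1/k\le\beta$, the output satisfies
$$\mathbb Ef_i(S)=G_T\ge\big(1-e^{-(1-\beta)}\big)(1-\beta)^2\,\mathrm{LOT}-2k(\xi+2).$$
The coefficient of $\mathrm{LOT}$ is at least $1-1/e-3\beta=1-1/e-\alpha$.

Theorem 1, with $r=k$ and privacy parameter $\varepsilon/T$, bounds $2k(\xi+2)$ by $k^4\Lambda(nd/\alpha)/(\alpha^{15}\varepsilon)$. Here the factor $\ln(1/\beta)$ is absorbed into $\Lambda$. Padding increased $k$ and $n$ by a factor of $O(1/\alpha)$, which gives the stated bound in the original parameters. ∎

The algorithm makes $T$ calls to DP-Draw and polynomially many oracle calls, so it runs in polynomial time.

**Remark (unequal targets).** Suppose that some lottery gives each objective $i$ an expected value of at least a public target $\pi_i>0$. Divide row $i$ of $M$ and of every $M^h$ by $\pi_i$. This preserves all the entrywise ratios used in Section 4.1. The proofs of Theorems 2 and 3 then apply row by row. They show that $\mathbb Ef_i(S)$ is at least $(1-1/e-\alpha)\pi_i$ minus the same additive errors.

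## 5 A Lower Bound for Publishing the Lottery

Our algorithms release a draw and keep its distribution hidden. The following packing argument shows that this is necessary, whatever the running time.

**Theorem 4.** *Let $\rho,\varepsilon\in(0,1]$, $n=d\ge12/\rho$ and $k=1$. There are $d$ decomposable objectives and a dataset size $m$ with the following property. Suppose that an $\varepsilon$-DP algorithm outputs a lottery $P$ that, on every dataset and with probability at least $1/2$, satisfies*
$$\min_i\mathbb E_{S\sim P}f_i(S)\ge\rho\,\mathrm{LOT}-\zeta.$$
*Then $\zeta=\Omega(\rho^2d/\varepsilon)$.*

*Proof.* Let $V=[d]$, $s=\lfloor\rho d/6\rfloor\ge2$, $\ell=\lfloor(s-1)/\varepsilon\rfloor\ge1$ and $m=(s+1)\ell$. The universe contains a record $u_0$ and one record $u_Z$ for each $s$-element set $Z\subseteq[d]$, with
$$f_{i,u_0}(S)=\mathbf 1[i\in S],\qquad f_{i,u_Z}(S)=\mathbf 1[S\ne\emptyset\text{ and }i\notin Z].$$
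Let $D_Z$ consist of $s\ell$ copies of $u_0$ followed by $\ell$ copies of $u_Z$. The uniform lottery on the singletons of $Z$ shows that $\mathrm{LOT}\ge\ell$ on $D_Z$.

Suppose that $\zeta\le\rho\ell/2$, and define
$$J(P)=\{i:P(\{i\})\ge\rho/(2s)\}.$$
Then $|J(P)|\le2s/\rho\le d/3$. On $D_Z$, an objective $i\in Z$ has expected value $s\ell P(\{i\})$. Hence every successful output satisfies $Z\subseteq J(P)$.

Fix one dataset $D_{Z_0}$. It differs from every $D_Z$ in at most $\ell$ positions. So, on input $D_{Z_0}$,
$$\Pr[Z\subseteq J(P)]\ge\tfrac12e^{-\varepsilon\ell}\ge\tfrac12e^{1-s}>3^{-s}\qquad\text{for every }Z.$$
However, a uniformly random $Z$ lies inside a given set of size at most $d/3$ with probability at most $3^{-s}$. Averaging over $Z$ gives a contradiction. Therefore $\zeta>\rho\ell/2=\Omega(\rho^2d/\varepsilon)$. ∎

For $k=1$ and $n=d$, Theorem 1 gives error $d^{o(1)}/\varepsilon$ for a single draw at every constant ratio below 1.

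## 6 Conclusion

We showed that, for decomposable monotone submodular objectives, a polynomial-time $\varepsilon$-DP algorithm can compete in expectation with the best max-min lottery. It achieves ratio $1-1/e-\alpha$, respects a cardinality or matroid constraint exactly, and has an error that is subpolynomial in the number of objectives. Publishing the lottery under $\varepsilon$-DP instead requires an error linear in that number. The results are asymptotic, and we have not optimized the constants or the powers of $1/\alpha$.

Three questions remain open. Can the factor $\Lambda$ be made polylogarithmic? Can the dependence on $k$ be made linear, as it is for one objective? Does a subpolynomial error remain possible for general bounded-sensitivity objectives, whose records cannot be split into batches?
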